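\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RN}{\mathsf{RN}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\bfs}{\texttt{bf16}}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\title{Every Rounding Counts: Lower Bounds for Proving\\ and Certifying Native Floating-Point Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{Every Rounding Counts}
\maketitle

\begin{abstract}
A floating-point matrix product can be proved with quadratic overhead when each dot product is
rounded once. Native kernels round after every addition. It has been asked whether they admit a
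similar algebraic check, or at least a cheap error certificate sharper than the classical bound. We
give worst-case lower bounds for both tasks and every summation order. Unless Orthogonal Vectors has
a subquadratic algorithm, proving a \bfs{} product with binary32 accumulation takes essentially cubic
time, even for a prover that is handed all intermediate sums. Under a weaker assumption we determine
the trade-off between the sharpness and the cost of an error certificate, with a matching sampling
algorithm. For left-to-right summation, no truly subcubic algorithm improves the classical bound by
any constant factor. With no assumption, writing the native result as one correctly rounded product
of re-encoded operands needs exponential inner dimension: at least $2^{191}-1$ for a left-to-right dot
product of length 768.
\end{abstract}

\begin{IEEEkeywords}
Verifiable computation, floating-point arithmetic, matrix multiplication, rounding-error analysis,
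fine-grained complexity, sign-rank.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{P}{roofs} of neural-network inference rely on the fact that an exact matrix product is
much cheaper to check than to compute~\cite{freivalds,thaler}. Khodaiemehr, Bagheri and
Feng~\cite{kbf} carry this saving over to floating point by proving the correctly rounded product, in
which each exact dot product is rounded once. Their method does not cover deployed kernels, which
round every partial sum, and two questions about these remain. The first is whether their exact
output can be proved with a comparable saving. This is problem OP-1 of Peign\'e-Lefebvre et
al.~\cite{peigne}, and~\cite{kbf} expressly claims no lower bound for it. The second is whether
knowledge of the summation order gives a certifiable error bound better than the classical one, which
leaves up to $99.7\%$ of the entries of a GPT-2 product undetermined. It is singled out in~\cite{kbf}
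as the principal open question about native kernels.

We show that in the worst case both questions are governed by the shape of the summation tree $T$.
Let $A$ be $n\times k$, let $B$ be $k\times n$, and let $\uu$ be the unit roundoff. A bit-exact proof
costs essentially $n^2k$ for every $T$. An error bound whose slack is about $\lambda\uu|A||B|$ costs
essentially $n^2\tau_T(\lambda)$, where
\begin{equation}\label{eq:tau}
 \tau_T(\lambda)=\max_{d\ge\lambda}\ \max_{\substack{W\subseteq\{\text{nodes of depth }d\}\\ |W|\le d/\lambda}}\ \sum_{w\in W}|w|
\end{equation}
and $|w|$ is the number of leaves below $w$. The lower bound holds at slack $(1-\varepsilon)\lambda$,
and the algorithm, which also uses some exact matrix products, achieves slack
$(1+\varepsilon)\lambda$. For left-to-right summation $\tau_T(\lambda)=k-\lambda$. The classical slack
$k$ is therefore the price of one exact product, while slack $0.99k$ is essentially as expensive as
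running the kernel again.

The proofs have three ingredients. Rounded additions can evaluate Boolean formulas, and every tree
has room for nearly $k$ small formulas (\cref{sec:formulas}). While no formula reports a solution,
each intermediate sum can be recomputed locally, so the execution trace is of no use to a prover
(\cref{sec:exact}). Finally, a binade boundary turns one bit into the difference between an almost
exact summation and one that almost attains the classical bound (\cref{sec:amp}). \Cref{tab:contrib}
summarizes the results.

\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{2pt}
\caption{Contributions. The pair problems are defined in \cref{sec:pair}.}\label{tab:contrib}
\begin{tabular}{@{}p{1.5cm}p{5.4cm}l@{}}
\toprule
task & result, for every summation tree & where\\
\midrule
bit-exact proof & not in time $n^{2-\varepsilon}k$, even given the trace, unless Orthogonal Vectors is subquadratic & \cref{thm:exact}\\
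certificate, lower bound & slack $(1-\varepsilon)\lambda$ not in time $n^{2-\varepsilon}\tau_T(\lambda)$, unless Formula-Pair is subquadratic & \cref{thm:lower}\\
certificate, algorithm & slack $(1+\varepsilon)\lambda$ in time $\Ot(n^2\tau_T(\lambda))$ plus exact products & \cref{thm:upper}\\
re-encoding & exponential inner dimension, unconditionally & \cref{thm:rank}\\
\bottomrule
\end{tabular}
\end{table}

\emph{Scope and limitations.} (i)~All bounds concern worst-case operands and leave room for good
certificates on typical activations. (ii)~The time lower bounds are conditional and asymptotic, with
large constants. Those for certificates let the precision grow so that $k\uu\to0$. \Cref{thm:rank} is
unconditional and holds at practical sizes, but in a restricted model. (iii)~We bound the joint time
of prover and verifier; the verifier alone can be fast~\cite{gkr}. (iv)~Kernels use binary additions
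rounded to nearest, as in~\cite{kbf}, with one tree for all entries. We do not treat truncating
multi-term adders. The four longer proofs are given in full in the supplementary material.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{0,\dots,n-1\}$, and $\Ot$ hides polylogarithmic factors. Algorithms run on a
randomized word RAM. $\MM(n,k)\ge n^2$ is the time for an exact $n\times k$ by $k\times n$ product of
integers of polylogarithmic length, and $\omega<3$ is the exponent of matrix multiplication.

\subsection{Kernels and Rounding Errors}

Fix a precision $t\ge16$ and put $M=2^t$ and $\uu=1/M$; binary32 has $t=24$. $\RN$ rounds to $t$
significant bits, to nearest with ties to even. The exponent range is unbounded except in
\cref{rem:range}. $\RN$ is non-decreasing, commutes with multiplication by $\pm2^e$, and satisfies
$|\RN(x)-x|\le\uu|x|$. All integers of magnitude at most $M$ are representable. On $[M/2,M]$, $\RN$
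rounds to the nearest integer, and ties go to even integers. On $[M,2M]$ it rounds to the nearest even
integer, and ties go to multiples of $4$.

A \emph{summation tree} $T$ is a rooted tree with leaf set $[k]$ in which every internal node has two
children. The \emph{size} $|w|$ of a node is the number of leaves of its subtree, its \emph{depth} is
the number of its proper ancestors, and $h$ is the largest depth. The \emph{side trees} of a downward
path are the subtrees that hang off it. The \emph{heavy path} starts at the root and always enters a
child of maximal size, so a step up this path at most doubles the size. For an integer
$1\le\lambda\le h$, let $\sigma_T(\lambda)$ be the largest size at depth $\lambda$. Then
\begin{equation}\label{eq:sigma}
 h/\lambda\le h-\lambda+1\le\sigma_T(\lambda)\le\tau_T(\lambda)\le k .
\end{equation}

\begin{definition}[Native kernel]
For the entry $(i,j)$, leaf $l$ has the value $A_{il}B_{lj}$. An internal node $w$ whose children have
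values $x,y$ has the value $\RN(x+y)$ and the \emph{local error} $e_w=\RN(x+y)-x-y$. We write
$\hat s_{ij}$ for the value of the root and put
\[
 v_{ij}=\sum_lA_{il}B_{lj},\quad S_{ij}=\sum_l|A_{il}B_{lj}|,\quad R_{ij}=\sum_w|e_w| .
\]
We call $S_{ij}$ the \emph{mass}. The \emph{trace} maps $(i,j,w)$ to the value of $w$ for the entry
$(i,j)$.
\end{definition}

We drop $i,j$ when the entry is fixed, and write $S_w$ for the mass of the subtree of $w$. The value
of a node is non-decreasing in the values of its children. If $h\uu<1$, induction on the tree gives
$|e_w|\le\uu(1+\uu)^hS_w\le\uu'S_w$ with $\uu'=\uu/(1-h\uu)$. Summing over the levels gives the
classical bound~\cite[\S4.2]{higham}
\begin{equation}\label{eq:higham}
 |\hat s-v|\le R\le h\uu'S .
\end{equation}

\begin{definition}[Certificate]
A matrix $\beta$ is a \emph{certificate of slack $\lambda$} if, at every entry,
\[
 |\hat s-v|\le\beta\le2R+\lambda\uu S .
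\]
\end{definition}

Thus \eqref{eq:higham} is a certificate of slack $h/(1-h\uu)$. The definition asks little: a
certificate need not notice any cancellation among the local errors.

\subsection{Checkers and Pair Problems}\label{sec:pair}

A \emph{kernel family} specifies for each $n$ a tree with $k\le n$ leaves and a precision
$t=O(\log n)$. These, and the parameter $\lambda$ when there is one, are computable in time $n^{O(1)}$.

\begin{definition}[Checker]
Let some instances $(A,B)$ be called true and some false. A \emph{checker} preprocesses $B$ in
polynomial time, which is not counted, and then receives $A$ and a unit-cost oracle. If the instance is
true and the oracle is its trace, it accepts with probability at least $2/3$. If the instance is false
and the oracle is any function with polynomial-size circuits, it accepts with probability at most
$1/3$ for large $n$.
\end{definition}

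Every decision algorithm is a checker. So is every argument system, interactive or not, that is sound
against polynomial-size provers and whose honest prover has stored its execution of the kernel. Its
setup and its commitment to $B$ are the preprocessing. The checker runs prover and verifier against
each other and rejects if they exceed their honest time bound. Lower bounds for checkers therefore
bound the work of proving \emph{in addition to} the work of computing.

An instance of \emph{Orthogonal Vectors} (OV) has two lists of $N$ vectors in $\{0,1\}^D$. A solution
is a pair $a,b$, one from each list, with $\sum_ca_cb_c=0$. In \emph{Formula-Pair}~\cite{ab} the
instance also contains a formula over $\wedge,\vee,\neg$ with at most $D$ leaves, and a solution is a
pair that satisfies it. We call a problem \emph{subquadratic} if the existence of a solution can be
decided in randomized time $O(N^{2-\varepsilon}D^{c})$ for some constants $\varepsilon>0$ and $c$.

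If Formula-Pair is subquadratic, then so is OV. Moreover, by splitting the variables into
halves~\cite{williams}, satisfiability of arbitrary polynomial-size formulas in $m$ variables is then
decidable in time $2^{(1-\Omega(1))m}$. We know of no subquadratic algorithm for either problem.
Refutations of the APSP, 3SUM and exponential-time hypotheses were announced in 2026
(see~\cite{av} and~\cite[\S1.3]{bg}). We assume none of these, and we state our time lower bounds as
reductions.

We use a normal form. The formula $\varphi$ is a complete binary tree of $\wedge$ and $\vee$ gates, of
depth $\nu$, on $D=2^\nu$ distinct variables, and $(a,b)$ is a solution if and only if
\[
 \varphi(a_0b_0,\dots,a_{D-1}b_{D-1})=0 .
\]
For OV all gates are $\vee$. For Formula-Pair, negate the formula, balance it to logarithmic
depth~\cite{spira}, move the negations to the leaves, and complete the tree by duplicating
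subformulas. Then give every leaf a coordinate in which one vector holds the value of the literal and
the other holds $1$. This increases $D$ polynomially.

\section{Formulas in an Arbitrary Summation Tree}\label{sec:formulas}

A \emph{letter} is a representable constant, or such a constant times an input bit. A \emph{word} is
a sequence of letters. It acts on a number by adding its letters in order, rounding each time. A
\emph{program} on a tree assigns letters to some leaves and $0$ to the others. To \emph{lay} a word
along a path, put its letters, from the bottom up, into distinct side trees, one leaf in each. The path
then applies the word to the value that enters it from below.

In this section $\varphi$ is in normal form, and one of the following holds:
\begin{enumerate}[(a)]
\item all gates are $\vee$, and we put $F=2M$;
\item $t\ge2\nu+4$, and we put $F=1$.
\end{enumerate}

\begin{lemma}[Words]\label{lem:word}
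There are a word $W_\varphi$ of at most $5D$ letters and a word $E$ of at most $7$ constants with the
following properties. $W_\varphi$ maps $0$ to $-\varphi(z)$ and maps $F$ to a non-negative value. $E$
maps $-1$ to $0$ and $0$ to $F$. Each input $z_c$ occurs once, as $-2^ez_c$ with $e\le0$, and $e=0$ in
case (a). All letters have magnitude at most $MF$.
\end{lemma}
\begin{proof}
(a) Concatenate the blocks $(-z_c,1,-M,M,-1)$ for $c\in[D]$. The four constants of a block act by
\begin{align*}
 0&\to1\to1-M\to1\to0,\\
 -1&\to0\to-M\to0\to-1,\\
 -2&\to-1\to-M\to0\to-1 .
\end{align*}
After each block the value is thus minus the disjunction of the bits read so far. Each block fixes
$2M$, since $\RN(2M\pm1)=2M$. The word $E=(-1,-M,M,2,M,M^2,-M^2)$ produces from $-1$ and from $0$ the
values
\begin{gather*}
 -2,\ -M-2,\ -2,\ 0,\ M,\ M^2,\ 0;\\
 -1,\ -M,\ 0,\ 2,\ M+2,\ M^2+2M,\ 2M .
\end{gather*}

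(b) For a power of two $g$, put $V(z_c,g)=(gz_c)$. If $\varphi$ has the subformulas
$\varphi_0,\varphi_1$, let $V(\varphi,g)$ be the concatenation
\[
 V(\varphi_0,g/4)\ V(\varphi_1,g/4)\ \bigl(\theta g,\ \tfrac34Mg,\ -\tfrac34Mg\bigr),
\]
with $\theta=3/8$ for a top gate $\vee$ and $\theta=1/8$ for $\wedge$. We claim that $V(\varphi,g)$
maps $x$ to $x+g\varphi(z)$ whenever $x\in g\mathbb Z$ and $|x|+g\le4^{-\nu}Mg/8$. For $\nu=0$ the
addition is exact. For $\nu\ge1$ the right side of the condition is the same for the two subwords, and
their inputs satisfy it. By induction, the letter $\theta g$ then leads to
$x+g(\theta+(\varphi_0+\varphi_1)/4)$. This number is representable, being a multiple of $g/8$ of
magnitude at most $Mg/8$. The next letter moves it into $[Mg/2,Mg]$, so the last two letters round it
to the nearest multiple of $g$. The offsets $\frac38,\frac58,\frac78$ round to $0,1,1$, and
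$\frac18,\frac38,\frac58$ round to $0,0,1$, which proves the claim. Let $W_\varphi$ be $V(\varphi,1)$
with all letters negated. It maps $x\in\{0,1\}$ to $x-\varphi(z)$. Take $E=(1)$.
\end{proof}

A word needs a long path, which a balanced tree does not have. The next lemma trades length against
branching.

\begin{lemma}[Embedding]\label{lem:embed}
Every tree with at least $D^{14}$ leaves has a program with value $-\varphi(z)$ and letters of
magnitude at most $MF$.
\end{lemma}
\begin{proof}
Put $\kappa=2^{14}$, so that $D^{14}=\kappa^\nu$. We use induction on $\nu$; for $\nu=0$ one letter
suffices. We claim that for some $1\le\ell\le\nu$ the heavy path has at least $5\cdot2^\ell$ side trees
of size at least $\kappa^{\nu-\ell}$. Otherwise at most nine side trees have size at least
$\kappa^{\nu-1}$, and the sizes of the others sum to at most
\[
 \textstyle\sum_{\ell\ge2}5\cdot2^\ell\kappa^{\nu-\ell+1}\le21\kappa^{\nu-1}.
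\]
Going up the path, each of the nine at most doubles the size. The tree would then have at most
$2^9(1+21\kappa^{\nu-1})<\kappa^\nu$ leaves, a contradiction.

Lay the word for the top $\ell$ levels of $\varphi$ on these side trees. An input letter of that word
is $-2^e$ times a subformula of depth $\nu-\ell$. Replace it by the program that the induction
provides on its side tree, multiplied by $2^e\le1$.
\end{proof}

A \emph{test} is a copy of $\varphi$ with its own $D$ input bits. It \emph{fires} if its value is $0$.
A program is \emph{quiet} on an input if none of its tests fires. Put $\Lambda=2^7D^{14}$ and
$K=5\Lambda^2$.

\begin{lemma}[Packing]\label{lem:pack}
Every tree with at least $KQ$ leaves has a program with $Q$ tests whose value is $0$ if it is quiet
and at least $F$ otherwise. Its letters have magnitude at most $MF$, and it is constructible in
polynomial time. On a quiet input, the value of any given node can be computed in $O(\Lambda)$
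operations.
\end{lemma}
\begin{proof}[Proof outline]
The tree contains $Q$ disjoint subtrees of size at least $\Lambda$, which receive
\cref{lem:embed}, or $Q$ disjoint paths of $\Lambda$ nodes, which receive the word $W_\varphi E$.
Monotonicity carries a value of at least $F$ to the root. See Section~\ref{sup:pack}.
\end{proof}

\section{Bit-Exact Products}\label{sec:exact}

Take a program on $T$ with $Q\ge1$ tests, and let $p=\lfloor\sqrt Q\rfloor$. Label the tests by pairs
in $[p]^2$, using every pair at least once. Two lists of $np$ vectors, $a^{i,\alpha}$ and
$b^{j,\alpha'}$ with $i,j\in[n]$ and $\alpha,\alpha'\in[p]$, define an \emph{induced instance} as
follows. If leaf $l$ holds a constant $x$, put $A_{il}=x$ and $B_{lj}=1$. If it holds $xz_c$ for a test
labelled $(\alpha,\alpha')$, put
\[
 A_{il}=x\,a^{i,\alpha}_c,\qquad B_{lj}=b^{j,\alpha'}_c .
\]
Each of the $(np)^2$ pairs of vectors is tested in some entry. The program is therefore quiet at all
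entries if and only if the lists contain no solution.

\begin{lemma}[Reduction]\label{lem:reduce}
Fix one of the two pair problems, a kernel family, constants $\eta,\delta,\varepsilon,c>0$, and
$\tau=\tau(n)\ge n^\eta$. Suppose that for large $n$ and every formula of the problem with
$D\le n^\delta$ one can construct in polynomial time a program on $T$ such that
\begin{enumerate}[(i)]
\item it has at least $\tau/(2D)^c$ tests;
\item on quiet inputs, any node value can be computed in $(2D)^c$ operations;
\item an induced instance is true if all its entries are quiet, and false otherwise.
\end{enumerate}
If a checker of time $n^{2-\varepsilon}\tau$ is correct on the induced instances, then the pair
problem is subquadratic.
\end{lemma}
\begin{proof}[Proof outline]
Answer the oracle queries by (ii), as if there were no solution. If there is none, this is the true
trace and the checker accepts. If there is one, it is an efficient false oracle and the checker
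rejects. Short sublists amortize the preprocessing. See Section~\ref{sup:reduce}.
\end{proof}

\begin{theorem}\label{thm:exact}
Take any kernel family with $k\ge n^\eta$ for some $\eta>0$. Suppose that the statement
``$\hat s_{ij}=0$ for all $i,j$'' has a checker of time $n^{2-\varepsilon}k$ for some $\varepsilon>0$.
\begin{enumerate}[(a)]
\item Then OV is subquadratic. This holds at any fixed precision, and it suffices that the checker is
correct when $B$ has entries in $\{0,1\}$ and $A$ has entries in $\{0,\pm1,2,\pm M,\pm M^2\}$.
\item If $k\uu\le1$, then Formula-Pair is subquadratic. It suffices that the checker is correct for
operands with two significant bits and exponents of magnitude $O(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply \cref{lem:reduce} with $\tau=k$ to the program of \cref{lem:pack} with $Q=\lfloor k/K\rfloor$,
in case (a) or (b) respectively. Since $K=O(D^{28})$, a small enough $\delta$ gives $Q\ge k/(2K)$. In
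case (b) it also gives $2\nu+4\le\log_2k\le t$. The operands are the letters of \cref{lem:word}, which
are scaled only in case (b).
\end{proof}

\begin{remark}[Deployed formats]\label{rem:range}
For $t=24$ the operands in (a) are \bfs{} numbers, and they lie in the windowed format
$\mathsf{Fl}(0,48)$ of~\cite{kbf}. On true instances every node value is an integer of magnitude at
most $2^{48}$. On false instances the values are integers no smaller than $-2^{48}$, and an overflow to
$+\infty$ leaves the output non-zero. So does a final rounding to \bfs{}. Part (a) thus applies to
\bfs{} products with binary32 accumulation in any order.
\end{remark}

\begin{remark}[One rounding to $k$ roundings]
Let a kernel split the products into $r$ groups, round the exact sum of each group once, and add the
results along any tree. Include the exact group sums in its trace. For fixed formats, Freivalds' test
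on each group gives a checker of time $\Ot(n^2r)$; the case $r=1$ is the semantics of~\cite{kbf}.
\Cref{thm:exact}, applied with one non-zero product per group, shows that the exponent is optimal for
$r\ge n^\eta$ unless OV is subquadratic.
\end{remark}

\section{The Amplification Gadget}\label{sec:amp}

We now convert the outcome of the tests into a large rounding error. Below $M$, integer additions are
exact. Above $M$, every addition of an odd integer is a tie, and all the ties can be made to round
upwards. Put $f=2/M^2$ and, for an integer $q\ge0$,
\[
 P_q=\bigl(\tfrac1M,\,1,\,-\tfrac52,\,M,\,4,\,-1,\,-4\bigr)\,(3,-1,-1,-1)^q .
\]
Let $\bar P_q$ be $P_q$ followed by $(-M,4)$.

\begin{lemma}[Amplifier]\label{lem:amp}
Let $x$ be a positive multiple of $4$ with $x+4q\le M/2$.
\begin{enumerate}
\item $P_q$ maps $0$ to $M-4$ and $f$ to $M+4q$. Its letters have sum $M-\frac52+\frac1M$ and mass at
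most $M+13+6q$.
\item $\bar P_q$ maps $0$ to $0$, $f$ to $4+4q$, and $x$ to $x+4q$. Its letters have sum
$\frac32+\frac1M$ and mass at most $2M+17+6q$.
\end{enumerate}
On input $0$, the absolute local errors of either word sum to $\frac32+\frac1M$.
\end{lemma}
\begin{proof}
The first seven letters give the following values.
\[
\begin{array}{c|ccc}
\text{letter}&\text{from }0&\text{from }f&\text{from }x\\ \hline
1/M&1/M&1/M+f&x\\
1&1&1+2/M&x+1\\
-5/2&-3/2&-3/2+2/M&x-3/2\\
M&M-2&M-1&M+x-2\\
4&M+2&M+4&M+x+2\\
-1&M&M+4&M+x\\
-4&M-4&M&M+x-4
\end{array}
\]
From $0$, the only inexact steps are the second, fourth and sixth, with absolute errors $1/M$, $1/2$
and $1$. The block $(3,-1,-1,-1)$ fixes $M-4$ without error. From a multiple $y$ of $4$ in
$[M,2M-4]$, each of its four additions has the exact result $y+3$ and rounds to $y+4$. The two further
additions of $\bar P_q$ are exact. The sums and masses are read off the letters.
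\end{proof}

\begin{lemma}[One path]\label{lem:path}
Let $k\le M/8$ and let $w$ have depth $\lambda\ge7$. Take a program on the subtree of $w$ with letters
of magnitude at most $M$. Multiply it by $f$, and lay $P_q$ along the ancestors of $w$, with
$q=\lfloor(\lambda-7)/4\rfloor$. Then $M\le S\le M+14+3\lambda/2$. If the original program has value
$0$, then $R\le2$. If it has value at least $1$, then $\hat s-v\ge\lambda-8$.
\end{lemma}
\begin{proof}
The scaled program has mass at most $kMf\le1/4$. By \eqref{eq:higham}, its absolute local errors sum
to at most $1/28$. With \cref{lem:amp} this gives the bounds on $S$ and $R$, and also $v\le M-2$. In
the last case monotonicity gives $\hat s\ge M+4q\ge M+\lambda-10$.
\end{proof}

\section{The Cost of a Certificate}\label{sec:cert}

In this section the kernel family satisfies $k\uu\to0$, the integer $\lambda=\lambda(n)$ lies between
$1$ and $h$, and $\varepsilon\in(0,1)$ is fixed.

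\begin{theorem}\label{thm:lower}
Let $\lambda\to\infty$ and $\tau_T(\lambda)\ge n^\eta$ for some $\eta>0$. Unless Formula-Pair is
subquadratic, neither of the following runs in time $n^{2-\varepsilon}\tau_T(\lambda)$:
\begin{enumerate}
\item a checker for the problem whose true instances have $R\le3\uu S$ at every entry, and whose false
instances have $|\hat s-v|>(1-\varepsilon)\lambda\uu S$ at some entry;
\item an algorithm that outputs a certificate of slack $(1-\varepsilon)\lambda$ with probability at
least $2/3$.
\end{enumerate}
This holds for operands with three significant bits and exponents of magnitude $O(\log n)$.
\end{theorem}
\begin{proof}[Proof outline]
If one subtree at depth $\lambda$ is nearly as large as $\tau_T(\lambda)$, fill it with tests and use
\cref{lem:path}. Otherwise fill $m\le d/(10\lambda)$ subtrees at a depth $d$, and lay words $\bar P_q$
on all the paths above them. The mass is at most $5mM$, and one firing test causes an error of at least
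$d-17m$. See Section~\ref{sup:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the operands be, up to a common power of two, integers of polylogarithmic length. For large $n$, a
certificate of slack $(1+\varepsilon)\lambda$ can be computed from $A$ and $B$ alone, with probability
at least $1-1/n$, in time
\[
 \Ot\bigl(n^2\tau_T(\lambda)+(h/\lambda)\,\MM(n,k)\bigr).
\]
\end{theorem}
\begin{proof}[Proof outline]
Bound the errors in the top $\lambda$ levels a priori. To estimate those at depths in $[d,2d)$, sample
$\Ot(d/\lambda)$ subtrees at depth $d$ in proportion to their mass and run the kernel on them. Exact
products draw the samples for all entries at once. See Section~\ref{sup:upper}.
\end{proof}

For $k\le n^{1/6}$ we have $\MM(n,k)=\Ot(n^2)$~\cite{coppersmith}. By \eqref{eq:sigma} the time is
then $\Ot(n^2\tau_T(\lambda))$, and the two theorems match for every tree and every slack covered by
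\cref{thm:lower}. For $k=n$ and $\lambda\ge h/n^{o(1)}$ they match up to an additive $n^{\omega+o(1)}$.

\begin{corollary}[Optimality of the classical bound]\label{cor:ltr}
Consider left-to-right summation with $k=n$. One exact product gives a certificate of slack
$(1+o(1))k$. Unless Formula-Pair is subquadratic, no algorithm of time $n^{3-\varepsilon}$ gives slack
$(1-\varepsilon)k$, even on instances with $S=(1+o(1))|v|$ at every entry.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:higham}. For the second, apply \cref{thm:lower} with $\varepsilon/2$ and
$\lambda=\lfloor(1-\varepsilon/2)k\rfloor$. Here $\tau_T(\lambda)=\sigma_T(\lambda)=k-\lambda$, so the
instances come from \cref{lem:path}, where both $S$ and $v$ are $(1+o(1))M$.
\end{proof}

The difficulty thus persists for dot products whose condition number tends to $1$.

\section{Re-Encoding as One Exact Product}\label{sec:rank}

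The most direct way to reuse the protocol of~\cite{kbf} would be to transform each row of $A$ and each
column of $B$ so that the correctly rounded product of the new operands is the native result, or a good
certificate for it. This can be ruled out with no assumption.

\begin{definition}[Product form]
A function $y(a,b)$ of a row and a column has a \emph{product form of dimension $L$} if
$y(a,b)=\psi(\langle\pi(a),\pi'(b)\rangle)$ for arbitrary maps $\pi,\pi'$ into $\mathbb R^L$ and a
non-decreasing function $\psi$.
\end{definition}

Both the correctly rounded product and the bound \eqref{eq:higham} have dimension $k$. We use Forster's
theorem~\cite{forster}: a real matrix with the sign pattern $(-1)^{\langle a,b\rangle}$,
$a,b\in\{0,1\}^D$, has rank at least $2^{D/2}$. Put $D(s)=\lfloor s/16\rfloor$ for a general tree, and
$D(s)=\lfloor(s-3)/2\rfloor$ for left-to-right summation.

\begin{theorem}\label{thm:rank}
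Let $T$ be any tree with $k\le M/8$ leaves.
\begin{enumerate}[(a)]
\item Every product form of $\hat s$, or of its rounding to \bfs{}, has dimension at least
$2^{D(k)/2}-1$.
\item Let $12<\lambda\le h$ and $\sigma=\sigma_T(\lambda)$. Every product form of a certificate of
slack less than $(\lambda-12)/(1+(14+3\lambda/2)\uu)$ has dimension at least $2^{D(\sigma)/2}-1$.
\item Conversely, if the operands range over $G$ values, some certificate of slack $\lambda/(1-h\uu)$
has a product form of dimension at most $k(1+G^{\sigma})$.
\end{enumerate}
Parts (a) and (b) use at most $16$ operand values, which for $t=24$ are \bfs{} numbers.
\end{theorem}
\begin{proof}
Let a tree have $s\le k$ leaves, and let $D=D(s)$. We may assume $D\ge1$. We construct a program with
value $Z\bmod2$, where $Z=z_0+\dots+z_{D-1}$. It evaluates
\[
 \RN\bigl(Z+\tfrac12+M\bigr)-M-Z .
\]
For left-to-right summation take the word
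\[
 (z_0,\dots,z_{D-1},\tfrac12,M,-M,-z_0,\dots,-z_{D-1}).
\]
In a general tree let $w$ be the first node on the heavy path with $|w|\le s/8$. Then $|w|>s/16\ge D$,
and the grandparent of $w$ has size at most $s/2$. Put the letters $z_c$ and $\frac12$ below $w$, lay
$(M,-M)$ along its parent and grandparent, and put the letters $-z_c$ outside the subtree of the
grandparent. Only the addition of $M$ is inexact. It gives $M+Z$ for even $Z$ and $M+Z+1$ for odd $Z$,
as required.

Substitute $z_c=a_cb_c$ with $a,b\in\{0,1\}^D$, as in \cref{sec:exact}. Suppose that every value of
$y$ at even $Z$ is smaller than every value at odd $Z$. Since $\psi$ is non-decreasing, the same holds
for the inner products of a product form of $y$. Subtracting them from a separating threshold gives a
matrix of rank at most $L+1$ with the sign pattern $(-1)^{\langle a,b\rangle}$. Hence
$L+1\ge2^{D/2}$.

For (a), use the program on all of $T$. For (b), use it on a subtree of size $\sigma$ at depth
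$\lambda$ and apply \cref{lem:path}. A certificate of the stated slack is smaller than
$4+(\lambda-12)$ at even $Z$, and is at least $\lambda-8$ at odd $Z$.

For (c), let $\beta$ be $\lambda\uu'S$ plus the absolute local errors of all nodes of depth at least
$\lambda$. Then $R\le\beta\le R+\lambda\uu'S$. The first term has rank at most $k$. The contribution of
each of the at most $k$ subtrees at depth $\lambda$ depends on at most $\sigma$ entries of the row, so
it has rank at most $G^\sigma$.
\end{proof}

A polynomial of degree $\Delta$ in several exact products of total inner dimension $L$ is one product
of dimension at most $(L+1)^\Delta$, so the theorem also limits such combinations. It does not cover
gadgets that extract digits of an exact sum, for which parity is easy. Those are covered by
\cref{thm:exact,thm:lower}.

\section{Evaluation for Standard Orders}\label{sec:eval}

\begin{table}[t]
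\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Work per entry at slack $\lambda$. The blocked order has $r$ blocks of length $b$ and sums
from left to right at both levels.}\label{tab:orders}
\begin{tabular}{llll}
\toprule
order & height $h$ & range of $\lambda$ & $\tau_T(\lambda)$\\
\midrule
left-to-right & $k-1$ & all & $k-\lambda$\\
pairwise & $\log_2k$ & all & $k/2^\lambda$\\
blocked & $b+r-2$ & $\lambda\le r/2$ & $\Theta(k)$\\
blocked & $b+r-2$ & $r\le\lambda\le b/2$ & $\Theta(\min(k,b^2/\lambda))$\\
\bottomrule
\end{tabular}
\end{table}

\Cref{tab:orders} evaluates \eqref{eq:tau}. In the first three rows one subtree at depth $\lambda$
gives the stated value. In the last row no subtree at depth at least $\lambda$ is larger than $b$, and
depth $\lfloor b/2\rfloor$ has $r$ subtrees of size at least $b/2$. The orders behave quite
differently. Halving the slack of \eqref{eq:higham} takes about $k$ operations per entry for
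left-to-right summation and about $\sqrt k$ for pairwise summation.

\Cref{thm:rank} gives explicit numbers for the GPT-2 inner dimensions used in~\cite{kbf}. Take
left-to-right binary32 accumulation. For $k=768$, a product form of the native result has dimension at
least $2^{191}-1$. A product form of a certificate of slack $k/2$ has dimension at least $2^{92}-1$, by
part (b) with $\lambda=397$. For $k=3072$ the two bounds are $2^{767}-1$ and, with $\lambda=1549$,
$2^{380}-1$.

\section{Related Work}\label{sec:related}

The closest work is~\cite{kbf}, from which we take the kernel model and both questions. It shows that
two summation orders can disagree, and it uses the classical error bound in a rounding test in the
style of Ziv~\cite{ziv}. Earlier proof systems pay for each floating-point operation~\cite{garg}.
CertiSum~\cite{certisum} checks a sufficient condition for native summation to be exact, and
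Certunda~\cite{certunda} obtains sharp enclosures by changing the kernel so that it captures rounding
errors as it runs. Neither conflicts with our bounds. The near-attainability of \eqref{eq:higham} is
classical~\cite{higham}, and Kao and Wang~\cite{kao} show that choosing the tree with the best error
bound is NP-hard. We know of no earlier lower bound of the above strength for checking a given kernel,
and of no earlier characterization of the cost of its certificates.

Several tools are borrowed. Rounding to a grid by adding and subtracting a large constant is standard
in accurate summation~\cite{rump}. Foerster~\cite{foerster} and Murphy~\cite{murphy} compute nonlinear
functions with rounding errors, and Li et al.~\cite{li} use the monotonicity of rounded addition for
circuit upper bounds. Letting one matrix entry test two groups of vectors goes back to Abboud, Williams
and Yu~\cite{awy}. Basing lower bounds on general formulas follows~\cite{ahvw,ab}. The sampler in
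\cref{thm:upper} is Seidel's witness isolation~\cite{seidel}.

\section{Conclusion}\label{sec:conclusion}

Unless OV is subquadratic, the change of semantics in~\cite{kbf} is necessary for its saving in the
worst case: in no summation order can a native product be proved polynomially faster than it can be
recomputed. Error certificates follow the trade-off \eqref{eq:tau}, and for left-to-right summation the
classical bound is the best subcubic one, including its constant, unless Formula-Pair is subquadratic.
It remains open to extend these results to truncating multi-term adders, to remove the factor
$h/\lambda$ in \cref{thm:upper}, and to prove unconditional bounds for arbitrary re-encodings followed
by arbitrary per-entry gadgets.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\Roman{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\twocolumn[{\begin{center}{\LARGE Supplementary Material}\end{center}\vspace{10pt}}]
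\section{Proofs}

\subsection{Proof of \cref{lem:pack}}\label{sup:pack}
\begin{proof}
Assume $Q\ge1$. Call a node \emph{large} if its size is at least $\Lambda$. The \emph{type} of a large
node is its number of large children. Let $n_0,n_1,n_2$ count the types, so that $n_2=n_0-1$. Nodes of
type $0$ have size less than $2\Lambda$, and their subtrees are disjoint. The set
$\{0\}\cup[F,\infty)$ is closed under rounded addition, and such a sum is $0$ only if both terms are.

\emph{Many subtrees.} Suppose $n_0\ge Q$, and choose $Q$ nodes of type $0$. From each, descend seven
steps along the heavy path of its subtree. The node reached has size at least $\Lambda/2^7=D^{14}$.
Give it the program of \cref{lem:embed}, and lay $E$ along the seven nodes above it. The chosen node
has value $F$ if its test fires and $0$ otherwise. All other leaves are $0$, so the root has the
required value.

\emph{Long paths.} Suppose $n_0<Q$. Every leaf lies below a node of type $0$ or in the small child
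subtree of a node of type $1$. Hence $5\Lambda^2Q\le2\Lambda n_0+\Lambda n_1$, which gives
$n_1\ge5\Lambda Q-2Q$. The nodes of type $1$ form at most $n_0+n_2<2Q$ maximal paths, since each such
path ends directly above its own node of type $0$ or $2$. Cut these paths into segments of $\Lambda$
nodes and discard the remainders. At least $n_1/\Lambda-2Q\ge Q$ segments remain.

Lay $W_\varphi E$, which has at most $5D+7\le\Lambda$ letters, along each of $Q$ segments, using the
small side trees. By \cref{lem:word}, a segment maps $0$ to $F$ if its test fires and to $0$ otherwise.
By monotonicity, $W_\varphi$ maps every value of at least $F$ to a non-negative value, which $E$ maps to
at least $F$. Now use induction from the leaves. Every large node that lies outside the $Q$ segments,
or is the top of one, has a value in $\{0\}\cup[F,\infty)$, and this value is $0$ exactly if no test in
its subtree fires. The root is such a node.

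\emph{The quiet trace.} A node of size less than $2\Lambda$ is evaluated directly. A node in one of the
$Q$ segments is evaluated by applying a prefix of the word to $0$. Every other node has value $0$. A
table built with the program says which case applies.
\end{proof}

\subsection{Proof of \cref{lem:reduce}}\label{sup:reduce}
\begin{proof}
Take an instance in normal form with lists of length $N$. Put $n=\lceil N^\gamma\rceil$, where the
constant $0<\gamma\le1/2$ is so small that constructing the program and preprocessing one matrix $B$
take time $O(\sqrt N)$. If $D>n^\delta$, then $N\le D^{1/(\gamma\delta)}$ and exhaustive search takes
time $D^{O(1)}$. Otherwise construct the program. It has $Q\le k$ tests, and
$p=\lfloor\sqrt Q\rfloor$ satisfies $p^2\ge\tau/(4(2D)^c)$. Split each list into $g=O(N/(np))$ groups
of $np$ vectors, repeating vectors if necessary.

The matrix $B$ of an induced instance depends only on the group from the second list. Preprocess each
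such matrix $O(\log N)$ times independently. For each of the $g^2$ pairs of groups, run the checker
once with each preprocessing, undoing its memory changes afterwards, and take the majority. Answer a
query $(i,j,w)$ by the procedure of (ii), stopped at its time bound.

If the two groups contain no solution, all entries are quiet. The instance is then true and the oracle
is its trace. If they contain a solution, the instance is false and the oracle has polynomial-size
circuits. In both cases each run is right with probability at least $2/3$. With a suitable number of
repetitions, all $g^2$ majorities are right with probability at least $2/3$. Report a solution if some
majority rejects.

Preprocessing takes time $\Ot(N^{3/2})$. Up to factors polynomial in $D$ and $\log N$, the rest takes
time
\[
 g^2\bigl(nk+n^{2-\varepsilon}\tau\bigr)
 =O\Bigl((2D)^cN^2\Bigl(\frac{k}{n\tau}+n^{-\varepsilon}\Bigr)\Bigr).
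\]
Since $k\le n$ and $\tau\ge n^\eta$, the last factor is at most $2N^{-\gamma\min(\eta,\varepsilon)}$.
\end{proof}

\subsection{Proof of \cref{thm:lower}}\label{sup:lower}
\begin{proof}
Write $\tau=\tau_T(\lambda)$ and $\sigma=\sigma_T(\lambda)$. We verify the hypotheses of
\cref{lem:reduce}, using case (b) of \cref{sec:formulas}. Choose $\delta$ so small that, for large $n$
and $D\le n^\delta$, we have $\tau\ge80K^2$ and $t\ge2\nu+4$. For large $n$ also $k\le M/8$ and
$\lambda\ge7$.

\emph{Case 1: $\sigma\ge\tau/(40K)$.} Use \cref{lem:pack} to put
$\lfloor\sigma/K\rfloor\ge\tau/(80K^2)$ tests into a largest subtree at depth $\lambda$, and apply
\cref{lem:path}. Then $1\le\uu S\le1+o(1)$. A quiet entry has $R\le2\le3\uu S$. Any other entry has
$\hat s-v\ge\lambda-8>(1-\varepsilon)\lambda\uu S$ for large $n$.

\emph{Case 2: $\sigma<\tau/(40K)$.} Let \eqref{eq:tau} be attained by $m_0\le d/\lambda$ nodes of depth
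$d$. Each has size at most $\sigma$, so $m_0>40K$. By \eqref{eq:sigma}, also $m_0\le\sigma<\tau/(40K)$.
Choose the $m=\lfloor m_0/10\rfloor\ge m_0/20$ largest of these nodes. Their sizes sum to at least
$\tau/20$, and $d\ge10\lambda m$. Give each chosen node $w$ the program of \cref{lem:pack} with
$\lfloor|w|/K\rfloor$ tests, multiplied by $f$. The number of tests is at least
$\tau/(20K)-m\ge\tau/(40K)$. As in \cref{lem:path}, these programs have total mass at most $1/4$ and
total absolute error at most $1/28$.

Among the proper ancestors of the chosen nodes, exactly $m-1$ are \emph{branching}, meaning that both
child subtrees contain a chosen node. The others form fewer than $2m$ maximal paths. Along each such
path with $\ell\ge9$ nodes lay $\bar P_q$, where $q=\lfloor(\ell-9)/4\rfloor$, so that $4q\ge\ell-12$.
Let $r<2m$ be the number of words laid.

The $d$ ancestors of one chosen node consist of at most $m-1$ branching nodes and at most $m$ of these
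paths. Since $d\ge70m$, it follows that $r\ge1$. By \cref{lem:amp},
\begin{gather*}
 2Mr\le S\le2m(2M+17)+\tfrac32k+\tfrac14\le5mM,\\
 v\le2r+\tfrac14\le4m .
\end{gather*}

At a quiet entry every word receives and returns $0$, so
$R\le(\frac32+\frac1M)r+\frac1{28}\le2r\le\uu S$.

At any other entry, all chosen nodes have non-negative values and one has a value of at least $f$. By
monotonicity, $\hat s$ is at least the result obtained when that node has value $f$ and the others have
value $0$. In that evaluation the branching ancestors of the node add $0$. The first word above it
returns $4+4q$, and each later word adds its own $4q$. \Cref{lem:amp} applies each time, because these
results are multiples of $4$ and at most $4+d\le M/2$. Each path of $\ell$ nodes thus contributes at
least $\ell-12$, which is also true for $\ell<9$. Hence $\hat s\ge d-13m$, and
\[
 \hat s-v\ge(10\lambda-17)m>5\lambda m\ge\lambda\uu S .
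\]

\emph{The two claims.} In both cases we have shown (i) and (iii) of \cref{lem:reduce}. On quiet inputs
the nodes outside the subtrees with tests have constant values, which are tabulated with the program.
Together with \cref{lem:pack} this gives (ii), and the first claim follows.

For the second claim, use these instances with $\varepsilon/2$ in place of $\varepsilon$. The masses of
any two entries differ by at most $1/4$, so $S_{ij}=(1+o(1))S_{00}$. On a true instance, a certificate
of slack $(1-\varepsilon)\lambda$ satisfies $\beta_{ij}\le(6+(1-\varepsilon)\lambda)\uu S_{ij}$
everywhere. On a false instance it exceeds $(1-\varepsilon/2)\lambda\uu S_{ij}$ somewhere. Comparing
its entries with $(1-3\varepsilon/4)\lambda\uu S_{00}$ therefore decides the induced instances for
large $n$, in additional time $\Ot(n^2)$. \Cref{lem:reduce} applies again.
\end{proof}

\subsection{Proof of \cref{thm:upper}}\label{sup:upper}
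\begin{proof}
Compute $S=|A||B|$, and put $\beta=0$ wherever $S=0$.

\emph{Sampling.} One \emph{round} gives every remaining entry a leaf $l$ drawn with probability
$|A_{il}B_{lj}|/S_{ij}$. Write $|A|=\sum_e2^eA^{(e)}$ and $|B|=\sum_{e'}2^{e'}B^{(e')}$ with $0/1$
matrices, and compute all products $A^{(e)}B^{(e')}$. Each entry picks $(e,e')$ with probability
proportional to $2^{e+e'}(A^{(e)}B^{(e')})_{ij}$. It then needs a uniform element of its set of
\emph{witnesses}, the indices $l$ with $A^{(e)}_{il}B^{(e')}_{lj}=1$.

For each $(e,e')$ and each $\rho=1,\frac12,\dots,2^{-\lceil\log_2k\rceil}$, draw $O(\log n)$ subsets of
$[k]$, keeping each index independently with probability $\rho$. For one subset, two exact products
give the number of surviving witnesses and the sum of their indices at all entries. An entry with $c$
witnesses uses the rate with $1/(2c)<\rho\le1/c$. Exactly one witness survives with probability
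$c\rho(1-\rho)^{c-1}>1/6$. By symmetry that witness is uniform, and the index sum identifies it. The
entry takes the first subset for which this happens.

A round takes time $\Ot(\MM(n,k))$. At each entry it agrees with an exact sampler except with
probability $n^{-10}$, and different rounds are independent.

\emph{Estimation.} Fix an entry. The nodes of depth less than $\lambda$ contribute at most
$\lambda\uu'S$ to $R$. Let $d$ range over the numbers $\lambda,2\lambda,4\lambda,\dots$ that are less
than $h$. There are at most $J=\lceil\log_22k\rceil$ of them. Let $R^{(d)}$ be the contribution to $R$
of the depths in $[d,2d)$. For a node $w$ of depth $d$, let $R^{(d)}_w$ be the part of it that arises in
the subtree of $w$. This part involves $d$ levels, so $R^{(d)}_w\le d\uu'S_w$.

Sample a leaf. If its depth is less than $d$, put $X=0$. Otherwise let $w$ be the node of depth $d$ on
its path to the root, run the kernel on the subtree of $w$, and put $X=R^{(d)}_w/(d\uu'S_w)$. The node
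$w$ is selected with probability $S_w/S$. Thus $X\in[0,1]$ has the mean
$\mu_d=R^{(d)}/(d\uu'S)$.

Put $\delta_d=\varepsilon\lambda/(6Jd)$, and let $\bar X_d$ be the average of
$N_d=\lceil70\ln n/\delta_d\rceil$ independent samples. The variance of $X$ is at most $\mu_d$, so
Bernstein's inequality gives
\[
 \Pr\bigl[|\bar X_d-\mu_d|>\mu_d/3+\delta_d\bigr]\le2\exp(-N_d\delta_d/7)\le2n^{-10}.
\]
Outside this event, $\mu_d\le\frac32(\bar X_d+\delta_d)\le2\mu_d+3\delta_d$. Output
\[
 \beta=\uu'S\Bigl(\lambda+\tfrac32\textstyle\sum_dd\,(\bar X_d+\delta_d)\Bigr).
\]
Take a union bound over the entries, the values of $d$ and the sampling rounds. With probability at
least $1-1/n$, every entry satisfies
\[
 R\le\beta\le2R+(1+\varepsilon/2)\lambda\uu'S .
\]
Since $\uu'/\uu\to1$, this is a certificate of slack $(1+\varepsilon)\lambda$ for large $n$.

\emph{Time.} There are $\sum_dN_d=\Ot(h/\lambda)$ rounds. For each entry and each $d$, evaluate every
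distinct sampled subtree only once. These subtrees can be divided into
$\lceil N_d/\lfloor d/\lambda\rfloor\rceil=\Ot(1)$ sets of at most $d/\lambda$ subtrees each. By
\eqref{eq:tau}, each set has total size at most $\tau_T(\lambda)$. The evaluations therefore take time
$\Ot(n^2\tau_T(\lambda))$ in all.
\end{proof}

\end{document}
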